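# Lower Bounds on the Table Size of Multiagent Q-Learning in General-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning avoids storing a model by converging to the unique fixed point of an update on a small table. We show that this saving is impossible for stationary Nash equilibria of general-sum stochastic games. Consider $m$ states, $n\ge2$ agents with $A\ge2$ actions each, and a fixed discount factor. Let $N=m^2A^n$ be the size of the transition model, and assume that $m$ exceeds a fixed power of $\log N$. We allow any table of $d$ real numbers, any expected update that is affine in the transition probabilities, and any way of reading strategies from the table. If every game has a unique fixed point, which varies continuously with the transitions and yields an equilibrium, then $d\ge N/\mathrm{polylog}\,N$. For contractions, and more generally for updates with condition number $\chi$, the bound holds up to a factor $\log^2(2\chi)$ even when an equilibrium error inverse polynomial in $\chi N$ is allowed. Learning the model matches both bounds up to the logarithmic factors. For inverse polylogarithmic and smaller errors, we also prove a tradeoff between memory and the number of sweeps for any learner that visits the states in a fixed order.

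## 1 Introduction

An agent in an unknown environment can estimate the transition probabilities and then plan, or it can learn what to do directly. The first approach stores a number for every state, action and next state. Q-learning [18] takes the second approach and stores a number only for every state and action. This saving is often taken as the definition of model-free learning [16].

Littman [13] showed that the saving survives in two-player zero-sum games. Hu and Wellman [9] sought it in general-sum games. They keep one Q-table for each agent, back up the value of a Nash equilibrium of the next stage game, and argue that the update contracts toward its fixed point. The argument needs strong restrictions on the stage games, and they asked how far these could be relaxed. Bowling [2] found that the restrictions had to be strengthened for the proof to work. Littman [14] gave convergent rules for the friend and foe cases that they describe.

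The closest earlier impossibility result is due to Zinkevich, Greenwald and Littman [19]. They constructed games with the same equilibrium Q-values and different unique stationary equilibria. This shows that one particular table does not suffice. It leaves open whether we could add tables for strategies, opponent models or correction terms, or store something other than values. Computing a stationary equilibrium is also PPAD-hard [5, 10]. That result concerns running time, and it places no limit on a rule that can solve hard problems during its updates.

We show that no small table works. Write $N=m^2A^n$ and $\Lambda=\log_2N$. There is a constant $C$, depending only on the discount factor, such that the following hold when $m\ge\Lambda^C$.

1. Suppose a rule with $d$ entries and an affine expected update has, in every game, a unique fixed point that yields a stationary equilibrium. If the fixed point is continuous in the transition probabilities, then $d\ge N/\Lambda^C$ (Theorem 2).

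2. Suppose the fixed point yields only a $(\chi N)^{-C}$-equilibrium, and the residual of the update is always within a factor $\chi$ of the distance to the fixed point. Then $d\ge N/(\Lambda^C\log_2^2(2\chi))$ (Theorem 3). A contraction with modulus $\gamma$ has $\chi\le2/(1-\gamma)$.

3. Suppose an arbitrary learner keeps $B$ bits and finds an $\epsilon$-equilibrium in $W$ sweeps through the states in a fixed order, where $\epsilon\le\Lambda^{-C}$. Then $BW\ge mA^n\min(m,\epsilon^{-2})/\Lambda^C$ (Theorem 4).

The first two results allow unlimited computation and infinite precision, and the strategies may depend discontinuously on the table. They imply that a contraction theorem for all general-sum games needs a table nearly as large as the model. With two agents and two actions, the zero-sum and common-interest cases need $O(m)$ entries, while the general case needs $m^2/\mathrm{polylog}\,m$.

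The main new tool is Lemma 1. It converts a well-conditioned fixed point of $d$ exact real numbers into a communication protocol with about $d$ bits, however many digits the strategies depend on. We apply it to games that store nearly $N$ bits in their transition probabilities.

Several ingredients are borrowed. The route from a hidden path, through a fixed-point problem, to a communication bound for equilibria is that of Babichenko and Rubinstein [1] and Göös and Rubinstein [7]. Their bounds are at most the size of a payoff table, so they do not exclude Q-tables. The idea of building gates from states of a game comes from [5, 10], and averaging over perturbed copies of a circuit comes from [4]. The use of affine level sets to bound the dimension of a statistic is familiar from property elicitation [6, 11].

## 2 The Stochastic Game Framework

### 2.1 Games and equilibria

**Definition 1** *A stochastic game has $m$ states and $n\ge2$ agents with $A\ge2$ actions each. At state $s$, joint action $a$ gives agent $i$ a reward $r^i(s,a)\in[-1,1]$ and leads to state $s'$ with probability $p(s'|s,a)$. We write $v^i(s)$ for the expected sum of agent $i$'s rewards from $s$, discounted by $\beta\in(0,1)$, under the strategies being considered.*

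**Definition 2** *A profile of stationary strategies is an $\epsilon$-equilibrium if, from every initial state, no agent can gain more than $\epsilon$ by using another behavior strategy. An equilibrium is a $0$-equilibrium.*

We use only the following consequence. Suppose that at some state, with the given continuation values, one action of an agent beats each action in a set by at least $\Delta$. Then

$$\text{the agent plays that set with probability at most }\epsilon/\Delta. \tag{1}$$

Otherwise it would gain more than $\epsilon$ by moving this probability for one period.

Throughout, $\beta$ is fixed, $C$ is a sufficiently large constant depending on $\beta$, and $m\ge\Lambda^C$. Constants hidden by $O(\cdot)$ may depend on $\beta$ but not on $C$.

### 2.2 Learning rules

**Definition 3** *A rule with $d$ entries consists of a set of tables $\Theta\subseteq\mathbb R^d$, targets $U(\theta,s,a,s')\in\mathbb R^d$, and a map $\pi$ from tables to stationary profiles. These may depend on the rewards, but not on $p$. The expected update is*

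$$T_p\theta=\sum_{s,a,s'}p(s'|s,a)\,U(\theta,s,a,s').$$

Thus $T_p\theta$ is affine in $p$, which is what lets sampled transitions give unbiased updates. It may depend on $\theta$ in any way.

In the algorithm of [9], $\theta$ lists the agents' Q-tables. The target has $r^i(s,a)$ plus $\beta$ times the selected Nash value at $s'$ in position $(i,s,a)$, and zeros elsewhere. Minimax and friend-or-foe Q-learning have the same form. So does learning the model, where $U$ is the unit vector at $(s,a,s')$ and $T_p\theta=p$.

Each assumption below is required for every reward function.

**Assumption 1** *For every $p$, the map $T_p$ has exactly one fixed point $\theta_p\in\Theta$, and $\pi(\theta_p)$ is an $\epsilon$-equilibrium.*

**Assumption 2** *The map $p\mapsto\theta_p$ is continuous.*

**Assumption 3** *There are a norm and a number $\chi\ge1$, the condition number, such that for all $p$ and $\theta\in\Theta$,*

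$$\chi^{-1}\|\theta-\theta_p\|\le\|T_p\theta-\theta\|\le\chi\|\theta-\theta_p\|.$$

The convergence method of Szepesvári and Littman [17], as used in [9], gives $\|T_p\theta-\theta_p\|\le\gamma\|\theta-\theta_p\|$. If this holds for all games with a common norm and $\gamma<1$, the triangle inequality gives Assumption 3 with $\chi=2/(1-\gamma)$.

Assumption 3 implies Assumption 2, because $T_{p'}\theta_p\to\theta_p$ as $p'\to p$. Assumption 2 also follows from uniqueness when $\Theta$ is compact and $U$ is continuous.

## 3 Finding a Fixed Point with Few Bits

Suppose two parties, Alice and Bob, each know part of $p$. They could iterate the update together, but no fixed precision would be enough, since $\pi$ may depend on arbitrarily remote digits of the table. We show that they can instead find the exact fixed point of a nearby game. We write $|\cdot|$ for Euclidean norms.

**Lemma 1** *Let $x\mapsto p(x)$ be an affine family of transition functions on the unit ball of $\mathbb R^L$, and write $\theta_x=\theta_{p(x)}$. Under Assumption 3, put*

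$$K=4(\chi\sqrt d)^3,\qquad\kappa=1/(20K^3),$$

*and let $0<\zeta\le\kappa$. Suppose Alice and Bob hold vectors of length at most $\kappa/2$, with sum $x$. After a deterministic exchange of $O(d\log^2(d/\zeta))$ bits, both know $\theta_{x'}$ for some $x'$ with $|x'-x|\le\zeta$.*

**Proof.** By John's theorem, $\mathbb R^d$ has a Euclidean norm with $|\cdot|\le\|\cdot\|\le\sqrt d\,|\cdot|$. Put $\chi_1=\chi\sqrt d$. For $y$ in the unit ball, let $J_y$ be the linear part of $z\mapsto T_{p(z)}\theta_y$. Then $T_{p(z)}\theta_y-\theta_y=J_y(z-y)$, so

$$\chi_1^{-1}|\theta_y-\theta_z|\le|J_y(z-y)|\le\chi_1|\theta_y-\theta_z|. \tag{2}$$

*Comparing two linear parts.* Let $|y|,|y'|\le1/2$ and $|k|=1/2$, and put $\rho=|\theta_y-\theta_{y'}|$. Three uses of (2) give

$$|J_{y'}k|\le\chi_1\rho+\chi_1|\theta_y-\theta_{y'+k}|\le\chi_1\rho+\chi_1^2\big(|J_y(y'-y)|+|J_yk|\big)\le2\chi_1^3\rho+\chi_1^2|J_yk|.$$

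By homogeneity, for every $k$,

$$|J_{y'}k|\le K|J_yk|+K|\theta_y-\theta_{y'}|\,|k|. \tag{3}$$

Let $\sigma_1(y)\ge\sigma_2(y)\ge\cdots$ be the singular values of $J_y$. At most $d$ are positive. Their min-max characterization and (3) give

$$\sigma_i(y')\le K\sigma_i(y)+K|\theta_y-\theta_{y'}|. \tag{4}$$

*The protocol.* Put $\eta=(\zeta/8d)^2$ and $t_0=d(1+\log_2(1/\eta))$. Then $\eta\le\kappa$ and $2\eta(t_0+1)\le\zeta$.

The parties maintain a public point $y_t$, a public number $\delta_t$, and private vectors of length at most $\kappa/2$ with sum $k_t$. These satisfy

$$|J_{y_t}k_t|\le\delta_t,\qquad|x-y_t-k_t|\le2\eta t. \tag{5}$$

Initially $y_0=0$, $k_0=x$ and $\delta_0=\kappa\sigma_1(0)$. For $t\le t_0+1$, the second inequality gives $|y_t|\le3\kappa<1/2$, so (2)–(4) apply.

If $J_{y_t}$ has no singular value in $(0,\delta_t/\eta]$, the protocol stops. Otherwise let $s_t$ be the largest such value, and put $\delta_t'=\min(\delta_t,\kappa s_t)$. Then

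$$20K^3\delta_t'\le s_t\le\delta_t'/\eta. \tag{6}$$

Use the right singular vectors to split $\mathbb R^L$ into three orthogonal parts:

- the *high* part, with singular values above $s_t$;
- the *middle* part, with singular values in $(5K^2\delta_t',s_t]$;
- the *low* part, with the remaining values, including zero.

The middle part is nonzero by (6). The high singular values exceed $\delta_t/\eta$, so the high component of $k_t$ has length at most $\eta$. The middle component $w$ satisfies $|J_{y_t}w|\le\delta_t'$.

Each party announces the middle coordinates of its vector, using $O(\log(d/\eta))$ bits per coordinate. This gives a public vector $\hat w$ in the middle part with $|\hat w-w|\le\eta$. Each party keeps only the low component of its vector. They set

$$y_{t+1}=y_t+\hat w,\qquad\delta_{t+1}=\delta_t'/2.$$

The second inequality of (5) is preserved. By (6), $|J_{y_t}\hat w|\le\delta_t'+s_t\eta\le2\delta_t'$, and hence

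$$|\theta_{y_{t+1}}-\theta_{y_t}|\le2K\delta_t'. \tag{7}$$

Now (3) gives

$$|J_{y_{t+1}}k_{t+1}|\le5K^3\delta_t'\kappa+2K^2\delta_t'\kappa\le\delta_t'/2,$$

so the first inequality is preserved too.

*The cost.* Consider rounds numbered at most $t_0$. Suppose index $i$ belongs to the middle part in round $t$. The numbers $\delta_t'$ at least halve in each round, so (7) gives $|\theta_{y_u}-\theta_{y_t}|\le4K\delta_t'$ for every later round $u$. By (4),

$$5K^2\delta_t'<\sigma_i(y_t)\le K\sigma_i(y_u)+4K^2\delta_t'.$$

Thus $\sigma_i(y_u)>\delta_t'$. If $i$ also belongs to the middle part in round $u$, then (6) gives $\sigma_i(y_u)\le2^{t-u}\delta_t'/\eta$. Therefore $u-t\le\log_2(1/\eta)$.

Each index is thus used at most $1+\log_2(1/\eta)$ times, and the dimensions of the middle parts sum to at most $t_0$. The protocol stops after at most $t_0$ rounds, and its cost is as claimed.

*The result.* When the protocol stops, the component of $k_t$ orthogonal to $\ker J_{y_t}$ has length at most $\eta$. Let $x'$ be $y_t$ plus the component in the kernel. Then $|x'-x|\le2\eta t+\eta\le\zeta$. By (2), $\theta_{x'}=\theta_{y_t}$, which both parties know. □

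## 4 A Family of Games

We now construct games with a common reward function whose equilibria solve a search problem stored in their transition probabilities.

### 4.1 A search problem

Call the elements of $\{-1,1\}^D$ *nodes*. An *order* lists all nodes as $u_0,\ldots,u_{2^D-1}$, with $u_0=(1,\ldots,1)$. The *record* of a node names its predecessor and its successor. The first node is its own predecessor, and the last is its own successor. The task is to find the last node.

The records contain $\nu=2D2^D$ bits. We represent each bit as the inner product modulo 2 of a block held by Alice and a block held by Bob. We then say that their two strings *encode* the order. The following form of a lifting theorem fixes the block length.

**Theorem 1** *(Chattopadhyay, Filmus, Koroth, Meir and Pitassi [3]) There is a constant $c_0$ with the following property for all large $\nu$. Encode the $\nu$ input bits of any search problem by inner products of blocks of length $\lceil c_0\log_2\nu\rceil$. If a public-coin protocol solves the encoded problem with $B$ bits and error at most $1/10$, then a randomized algorithm solves the original problem with $O(B+1)$ bit queries and error at most $1/3$.*

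**Lemma 2** *A protocol that finds the last node with probability at least $9/10$, on every pair of strings encoding an order, uses $\Omega(2^D)$ bits.*

**Proof.** Allow any answer on inputs that are not orders. By Theorem 1, it suffices to bound the number of queries. Let each query reveal a whole record, and draw the order uniformly.

Suppose $t$ queries have missed the last node. They fix at most $2t$ consecutive pairs, which divide the nodes into at least $2^D-2t$ segments. The segments other than the first are in uniformly random order. So any given node is last with conditional probability at most $1/(2^D-2t-1)$.

Counting the output as one more query, an algorithm with $t$ queries succeeds with probability at most $(t+1)/(2^D-2t-1)$. □

### 4.2 A fixed-point problem

The next construction is a variant of those of Lin and Sternfeld [12] and Hirsch, Papadimitriou and Vavasis [8]. In this subsection all norms are maximum norms. We write points of $[-1,1]^{2D}$ as $y=(y',y'')$, with two halves of length $D$.

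**Lemma 3** *Each order defines a map $F$ of $[-1,1]^{2D}$ into itself with these properties.*

1. *Its Lipschitz constant is at most an absolute constant $L_0$.*
2. *If $\|F(y)-y\|\le1/120$, then $\operatorname{sign}y''$ is the last node.*
3. *For fixed $M$, on the grid of spacing $2/M$, a Boolean circuit of size $D^{O(1)}$ computes $F$ rounded to that grid. The circuit does not depend on the order, and it looks up two records.*

**Proof.** Put $t_*=2^{D+1}-1$. Define a curve on $[0,t_*]$ by

$$\phi(2j)=(u_j,0),\qquad\phi(2j+1)=(0,u_j),$$

with linear interpolation. Let $Z=\{\rho\phi(t):0\le\rho\le2\}$. Here $\rho$ is the sum of the norms of the two halves. We have

$$\|\phi(t)-\phi(\tau)\|\ge\min(|t-\tau|,1/2). \tag{8}$$

Within one unit interval the distance is $|t-\tau|$. For adjacent intervals, one half holds different nodes whose weights sum to $|t-\tau|$. Otherwise, a node of weight at least $1/2$ in one point is absent from the same half of the other. Distinct nodes have opposite signs in some coordinate, which gives (8).

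Given $y$, let $u,u'$ be the sign vectors of its halves. Let $\lambda,\lambda'$ be the least absolute values of their coordinates. Define

$$\Pi(y)=\begin{cases}(\lambda u,\lambda'u')&\text{if $u=u'$ or $u$ is the successor of $u'$,}\\ \big((\lambda-\lambda')_+u,\ (\lambda'-\lambda)_+u'\big)&\text{otherwise.}\end{cases}$$

The sign assigned to a zero coordinate does not affect this value. The map $\Pi$ is 2-Lipschitz on each closed orthant, and hence on the cube. It takes values in $Z$ and fixes the points of $Z$ in the cube.

When $\Pi(y)=\rho\phi(t)$, put $F(y)=h\phi(\tau)$, with $h$ and $\tau$ as follows.

| Range | $h$ | $\tau$ |
|---|---|---|
| $0\le\rho\le1/4$ | $1-4\rho\min(t,1)$ | $0$ |
| $1/4\le\rho\le1/2$ | $\max(1-t,4\rho-1)$ | $(t-1)_+$ |
| $1/2\le\rho\le2$ | $1$ | $t+\min(8\rho-5,1)$, truncated to $[0,t_*]$ |

The values of $h\phi(\tau)$ agree where the ranges meet, and do not depend on $t$ at $\rho=0$.

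On each sector $j\le t\le j+1$, both $\rho$ and $\rho\min(t,1)$ are linear in the two weights. The parameter $t$ is uniformly Lipschitz in the weights where $\rho\ge1/4$. Any segment in the cube splits into finitely many pieces, each mapped by $\Pi$ into one sector. This proves property 1.

The value $F(y)$ combines two vertices of the curve. Their nodes are among $u_0,u,u'$ and the nodes named in the records of $u,u'$. Their weights depend only on $\lambda,\lambda'$ and a bounded number of equality tests between these nodes. This proves property 3.

For property 2, we have $\Pi(F(y))=F(y)$, so $\|\rho\phi(t)-h\phi(\tau)\|\le1/60$. It follows that $|\rho-h|\le1/30$. If $\rho<1/8$, then $h>1/2$, which is impossible. Hence

$$\|\phi(t)-\phi(\tau)\|\le8(1/60+1/30)=2/5,$$

and (8) gives $|t-\tau|\le2/5$.

If $\rho\le1/2$, then $|t-\tau|\ge\min(t,1)$. So $t\le2/5$ and $h\ge3/5$, contradicting $|\rho-h|\le1/30$. Therefore $h=1$, $\rho\ge29/30$ and $\tau=\min(t+1,t_*)$. This forces $t\ge t_*-2/5$. The second half of $\Pi(y)$ is then a positive multiple of the last node. □

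### 4.3 Gates

Fix $b=\beta/(c_1\Lambda)$, where $c_1\ge100$ is a large absolute constant. The game has an absorbing state with zero rewards. Play *ends* when it moves there. Play *continues to* a distribution $\mu$ when the next state is drawn from $\mu$ with probability $b/\beta$, and play ends otherwise. Continuation values are then discounted by $b$, and all values lie in $[-2,2]$.

A *gate* has an input distribution $\mu$, a threshold $w\in[0,1]$, and two states $g$ and $g'$. Only one agent's action matters at each state. Its first action means *stop* and its other actions mean *go*. Rewards not shown are zero.

| State | Decided by | Stop | Go |
|---|---|---|---|
| $g$ | agent 2 | Play ends. | Agent 2 gets $-b/2$ and every other agent gets 1. Play continues to $g'$. |
| $g'$ | agent 1 | Agent 2 gets 1. Play ends. | Agent 1 gets $-bw$. Play continues to $\mu$. |

A transition to the gate means a transition to $g$. The *input* of the gate is $I=\sum_s\mu(s)v^1(s)$. Its *output* $o(g)$ is the probability of going at $g$. Since $v^1(g)=o(g)(1+bv^1(g'))$, we always have

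$$|v^1(g)-o(g)|\le2b. \tag{9}$$

**Lemma 4** *In an $\epsilon$-equilibrium, suppose $|I-w|\ge\Delta$, where $0<\Delta\le1$ and $\alpha=\epsilon/(b\Delta)\le1/20$. Let $z=1$ if $I<w$, and $z=0$ otherwise. Then each of*

$$|o(g)-z|,\qquad|v^2(g)-bz/2|,\qquad|v^i(g)-z|\quad(i\ne2)$$

*is at most $8\alpha$.*

**Proof.** At $g'$, going is worth $b(I-w)$ to agent 1 and stopping is worth zero. By (1), the inferior choice has probability at most $\alpha$.

If $I>w$, then $v^2(g')\le\alpha+2b\le1/4$. Going at $g$ loses agent 2 at least $b/4$, so $o(g)\le4\epsilon/b\le4\alpha$. Every value at $g$ is at most $8\alpha$ in absolute value.

If $I<w$, the values at $g'$ are within $2\alpha$ of the rewards for stopping. In particular $v^2(g')\ge3/4$. Stopping at $g$ loses agent 2 at least $b/4$, so $o(g)\ge1-4\alpha$. The bounds follow from $v^2(g)=o(g)b(v^2(g')-1/2)$ and, for $i\neq 2$, $v^i(g)=o(g)(1+bv^i(g'))$. □

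From now on $\epsilon\le b^7\xi$, for some $0<\xi\le1$. We say that a gate *carries* $z$ if Lemma 4 applies with $\Delta=b$ and gives the bit $z$. Its errors are then at most $8\epsilon/b^2\le b/8$.

A gate with threshold $1/4$ and $\mu$ uniform on two gates computes NOR. It carries the correct bit whenever agent 1's values at both input gates are within $b$ of bits. By (9), it also carries 0 whenever one input carries 1, whatever happens at the other. We can therefore implement any Boolean circuit with a constant number of states per Boolean gate.

### 4.4 Storing data in transitions

Let $R$ be even and let $q\le R$ be a power of two. Let $H$ be the $q\times q$ Walsh–Hadamard matrix, whose entry $H_{ji}$ is $-1$ raised to the inner product of the binary expansions of $j$ and $i$.

The *data* consist of distributions $\mu_{k,a}$ on $2q$ symbols $i^+,i^-$, one for each $k\le R$ and each joint action $a$. They define $L=RA^nq$ entries

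$$X_{k,a,j}=\sum_i\big(\mu_{k,a}(i^+)-\mu_{k,a}(i^-)\big)H_{ji}. \tag{10}$$

Write a joint action as $\ell=n\lceil\log_2A\rceil\le2\Lambda$ bits, with a separate group of bits for each agent. A *lookup unit* receives an address $e=(k^*,a^*,j)$ on input gates. It has four parts.

- Boolean circuits compute gates $G_{l,z}$, which carry 1 exactly when bit $l$ of $a^*$ equals $z$. They also compute gates $i^\pm$, which carry $(1\pm H_{ji})/2$.
- There are $R$ *storage states* with zero rewards. At storage state $k$, joint action $a$ continues to a mixture. With weight $1-b^2$, it chooses $l$ uniformly and goes to $G_{l,a_l}$. With weight $b^2$, it chooses among the gates $i^\pm$ according to $\mu_{k,a}$.
- Each storage state is the input of a *reader* gate with threshold $w_0=b(1-b^2/2)$.
- For each $k$, we take the NOR of reader $k$ and a gate computing "$k\ne k^*$". The output of the unit is the OR of these gates.

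A unit has $R\Lambda^{O(1)}$ states. Only the transitions at its storage states depend on the data.

**Lemma 5** *Suppose the input gates of a unit carry the address $e$ in an $\epsilon$-equilibrium.*

1. *If $|X_e|\ge\xi$, the output carries 1 when $X_e>0$ and 0 when $X_e<0$.*2. *If $\epsilon=0$, this profile cannot be an equilibrium both for data with a positive entry at $e$ and for data with a negative entry at $e$.*

**Proof.** Consider storage state $k^*$. Suppose an agent changes an incorrect action to its part of $a^*$. This corrects at least one bit and spoils none. Each correction replaces a gate carrying 0 by one carrying 1, which is worth at least $b/4$ more to every agent. The agent's gain, against any actions of the others, is at least

$$b\left(\frac{1-b^2}{\ell}\cdot\frac b4-4b^2\right)\ge b^3,$$

since $(1-b^2)/\ell\ge1/(4\Lambda)\ge25b$. By (1), the joint action differs from $a^*$ with probability at most $n\epsilon/b^3\le\epsilon/b^4$.

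Under $a^*$, the gates $G_{l,a_l^*}$ all carry 1. The mean bit under $\mu_{k^*,a^*}$ is $(1+X_e)/2$. Thus the input $I$ of reader $k^*$ satisfies

$$|I-w_0-b^3X_e/2|\le8\epsilon/b+4\epsilon/b^3\le5\epsilon/b^3. \tag{11}$$

If $|X_e|\ge\xi$, then $I-w_0$ has the sign of $X_e$ and magnitude at least $b^3\xi/4$. By Lemma 4, the reader indicates $X_e<0$ with errors at most $32b^3\le b$. The following NOR gate carries the opposite bit. The NOR gates for $k\ne k^*$ carry 0. This proves part 1.

Now let $\epsilon=0$. At a gate carrying a bit, play ends with certainty at $g$ or $g'$. Its values under this profile therefore do not depend on the data. The storage state plays $a^*$ with certainty. So (11) holds with zero error for any other data, with the profile held fixed. At the reader, agent 1 must go if the entry is positive and stop if it is negative. This proves part 2. □

### 4.5 The game

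Store Alice's string in the signs of entries with $k\le R/2$, and Bob's in those with $k>R/2$, each in lexicographic order. Let $D$ be the largest integer for which the strings of Section 4.1 fit. A record can be computed by a circuit of size $\Lambda^{O(1)}$ with $O(D^2)$ lookup units. All units use the same data.

Let $M$ be a large absolute constant. We build $E=1000D$ copies of the circuit in Lemma 3. Each copy represents each input and output coordinate by $M$ bits, where $j$ ones represent $2j/M-1$.

We feed the outputs back into the inputs. For coordinate $i$, let $\mu_i$ be uniform on the $EM$ output gates for that coordinate. Copy $c\in\{1,\ldots,E\}$ has $M$ gates with input distribution $\mu_i$ and thresholds

$$(j+c/E)/M,\qquad j=0,\ldots,M-1.$$

Their negations are its input bits for coordinate $i$.

The game has $R\Lambda^{O(1)}$ states. We can therefore take $R=m/\Lambda^{O(1)}$ and add absorbing states to reach $m$. Then $D\le\Lambda$ and

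$$2^D\ge mA^nq/\Lambda^{O(1)}. \tag{12}$$

The condition $m\ge\Lambda^C$ ensures that $D$ is large enough for Lemma 2.

**Lemma 6**

1. *Suppose the signs of $X$ encode an order, all entries used have magnitude at least $\xi$, and $\epsilon\le b^7\xi$. Then the last node can be read from any $\epsilon$-equilibrium without knowing the data.*
2. *Suppose the nonzero entries of $X$ are consistent with encodings of two orders having different last nodes. Then for every equilibrium there is a used position $e$ with $X_e=0$ for which the conclusion of Lemma 5(2) holds.*

**Proof.** Define $y\in[-1,1]^{2D}$ from the profile by

$$y_i=2\sum_g\mu_i(g)o(g)-1.$$

By (9), the common input of the feedback gates for coordinate $i$ is within $2b$ of $(1+y_i)/2$.

Their thresholds are spaced by $1/(EM)$, which exceeds $2b$ when $c_1$ is large. So at most one threshold per coordinate is within $b$ of the input. Call a copy *good* if it has no such threshold. All but at most $2D$ copies are good. The input gates of a good copy carry a grid point within $2/M+4b$ of $y$.

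In part 1, Lemma 5 and induction through the circuit show that each good copy outputs the rounded value of $F$ at its grid point. Averaging over the copies gives

$$\|y-F(y)\|_\infty\le L_0(2/M+4b)+2/M+2b+4D/E.$$

This is at most $1/120$ when $M$, and then $c_1$, are chosen large enough. By Lemma 3, $\operatorname{sign}y''$ is the last node.

For part 2, take $\xi$ to be the least nonzero magnitude in $X$, or 1 if there is none. Follow the circuit of each good copy in order. If it requests a zero entry, apply Lemma 5(2) to its first such request. If no good copy does so, the argument for part 1 applies to both orders. Then $\operatorname{sign}y''$ equals both last nodes, which is impossible. □

## 5 The Size of the Table

In this section $q$ is the largest power of two not exceeding $R$. By (12), $2^D\ge N/\Lambda^{O(1)}$.

For $x$ in the unit ball of $\mathbb R^L$, define data by

$$\mu_{k,a}(i^\pm)=\frac1{2q}\Big(1\pm q^{-1/2}\sum_jx_{k,a,j}H_{ji}\Big).$$

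These are distributions by the Cauchy–Schwarz inequality, and (10) gives $X=x/\sqrt q$. We obtain an affine family $p(x)$ with a common reward function. We use $\theta_x$ and $J_x$ as in Section 3.

**Theorem 2** *Let $m\ge\Lambda^C$. A rule satisfying Assumption 1 with $\epsilon=0$, and Assumption 2, has*

$$d\ge m^2A^n/\Lambda^C.$$

**Proof.** For $|x|<1/2$, put

$$\mathcal K(x)=\{k:|k|=1/2,\ \theta_{x+k}=\theta_{x-k}=\theta_x\}.$$

For a position $e$, let $O_e$ be the set of $x$ such that $|k_e|<1/(2\sqrt L)$ for every $k\in\mathcal K(x)$. This set is open, because $\theta_x$ is continuous and the sphere is compact.

We start at $x=0$ and fill in one record at a time, never that of a last node. Positions outside the filled records remain zero.

After $t$ steps, the filled records divide the nodes into at least $2^D-2t$ segments. Every arrangement of the segments that starts at $u_0$ is consistent with them. If $2^D-2t\ge3$, there are thus two consistent orders with different last nodes.

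Apply Lemma 6(2) to $\pi(\theta_x)$, obtaining a position $e$ with $x_e=0$. For $k\in\mathcal K(x)$, the same profile is an equilibrium at both $x+k$ and $x-k$. Hence $k_e=0$, and so $x\in O_e$.

Position $e$ belongs to an unfilled record. Choose a consistent order in which the node of that record is not last. Fill in the record with signs encoding its contents in that order. Use magnitudes so small that the new $x$ remains in $O_e$ and in all the open sets obtained earlier.

We can perform $2^{D-1}-1$ steps. The final $x$ lies in $O_e$ for that many distinct positions $e$.

Suppose $d$ is smaller than this number. Since $J_x$ has rank at most $d$, its kernel contains a vector $k$ of length $1/2$ supported on these positions. Then $\theta_x$ is a fixed point at both $x+k$ and $x-k$, and uniqueness gives $k\in\mathcal K(x)$. Every coordinate of $k$ therefore has magnitude less than $1/(2\sqrt L)$, which contradicts $|k|=1/2$. Hence $d\ge2^{D-1}-1$. □

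This proof uses arbitrarily small changes in the game, so it gives no bound for approximate equilibria. Our main theorem obtains one from Lemma 1.

**Theorem 3** *Let $m\ge\Lambda^C$. A rule satisfying Assumptions 1 and 3, with $\epsilon\le(\chi N)^{-C}$, has*

$$d\ge\frac{m^2A^n}{\Lambda^C\log_2^2(2\chi)}.$$

**Proof.** We may assume $d\le N$. Take $\kappa$ from Lemma 1 and put $\zeta=\kappa/(4\sqrt L)$. Then $\zeta\ge(\chi N)^{-O(1)}$.

Suppose Alice and Bob hold strings encoding an order. Each writes its bits as $\pm2\zeta$ in its own positions, with zeros elsewhere. Both vectors have length at most $\kappa/2$. Let $x$ be their sum.

By Lemma 1, they can find $\theta_{x'}$ with $|x'-x|\le\zeta$, using $O(d\log^2(\chi N))$ bits. At each used position, $x'$ has the sign of $x$ and magnitude at least $\zeta$. The game $p(x')$ therefore encodes the same order, with $\xi=\zeta/\sqrt q$.

For large $C$ we have $\epsilon\le b^7\xi$. The profile $\pi(\theta_{x'})$ is an $\epsilon$-equilibrium of this game, so it reveals the last node by Lemma 6(1). Lemma 2 now gives

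$$d\log^2(\chi N)=\Omega(2^D)\ge N/\Lambda^{O(1)}.$$

Since $\log_2(\chi N)\le\Lambda\log_2(2\chi)$, the theorem follows. □

Three remarks clarify these bounds.

First, they are optimal up to the logarithmic factors. Learning the model satisfies all three assumptions with $d=N$, $\chi=1$ and $\epsilon=0$.

Second, uniqueness is essential. Let a table contain each agent's strategy $\pi^i(s)$ and own-action values $Q^i(s,\cdot)$. Update $Q^i$ by one step of policy evaluation under $\pi$. Update $\pi^i(s)$ to the projection of $\pi^i(s)+Q^i(s,\cdot)$ on the simplex. This update is affine in $p$ and has $2nmA$ entries. Its fixed points are exactly the stationary equilibria with their values. Recognizing equilibria therefore needs only a small table, and the cost comes from selecting one through a unique, stable fixed point.

Third, our rules average over transitions with weights that may depend on the table but not otherwise on the game. This is the off-policy form used in [9]. We do not cover updates that depend essentially on the state distribution generated by the current strategies, and we do not cover nonstationary equilibria.

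## 6 Discussion of Learners with Bounded Memory

A learner without a unique fixed point may use time in place of space. The same games limit this exchange, at much larger errors.

Suppose the states are presented in a fixed order, in $W$ successive sweeps. At state $s$, the learner may inspect all the probabilities $p(\cdot|s,a)$ exactly, and so can simulate any number of samples. It retains $B$ bits between states. It may know the rewards, use randomness, and compute without limit.

**Theorem 4** *Let $m\ge\Lambda^C$ and $0<\epsilon\le\Lambda^{-C}$. If such a learner outputs an $\epsilon$-equilibrium of every game with probability at least $9/10$, then*

$$BW\ge mA^n\min(m,\epsilon^{-2})/\Lambda^C.$$

**Proof.** Let $q$ be the largest power of two not exceeding $\min(R,b^{14}/\epsilon^2)$. This minimum is at least 1 for large $C$. Put $\xi=q^{-1/2}$, so that $\epsilon\le b^7\xi$.

We can realize any entries $X_{k,a,j}=\pm\xi$. For each $(k,a)$, put $f_i=q^{-1}\sum_jX_{k,a,j}H_{ji}$. Orthogonality gives $|f|=q^{-1/2}$, and hence $\|f\|_1\le1$. The distribution

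$$\mu_{k,a}(i^\pm)=\max(\pm f_i,0)+\frac{1-\|f\|_1}{2q}$$

has the required entries in (10).

Number the states so that all of Alice's storage states precede all of Bob's. The parties simulate each sweep by passing the learner's memory twice. By Lemma 6(1), the output reveals the last node, which takes $D$ bits to announce. Lemma 2 gives $2BW+D=\Omega(2^D)$, and (12) completes the proof. □

In two-player zero-sum games and in common-interest games, value iteration uses $O(\log(1/\epsilon))$ sweeps and $O(mA^n\log(1/\epsilon))$ bits. At accuracy $\epsilon=m^{-1/2}$, with $m\ge\Lambda^{2C}$, a general-sum learner with that memory needs $m/\Lambda^{O(1)}$ sweeps.

## 7 Summary

We proved that a learning rule with an affine expected update cannot be substantially smaller than the model if, in every general-sum game, it has a unique, continuously varying fixed point that yields a stationary equilibrium. For well-conditioned rules, which include the contractions used to analyze Q-learning, the conclusion persists at inverse polynomial accuracy. These results require the number of states to be at least polylogarithmic in the size of the model. They show that Shapley's [15] contraction for zero-sum games has no general-sum counterpart of comparable size, whatever is stored in the table.

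Two questions remain. We do not know whether contractions need nearly $N$ entries at constant accuracy. We also do not know whether uniqueness and continuity alone give this bound at inverse polynomial accuracy.
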